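# Context-Specific Causal Graph Discovery from Short Hidden Regimes: Persistence Threshold and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal mechanisms often change at unknown times, and the resulting regimes may be too short to be located. We determine when the context-specific graphs can still be learned, and at what cost. Consider $p$ discrete variables of bounded in-degree. Each mechanism has at most $m$ versions, so there are up to $m^p$ contexts. The contexts follow an arbitrary hidden schedule, each lasting at least $L$ steps, and dependencies have strength at least $\delta$. If $L\le 2m-1$, no amount of data suffices. If $L\ge 2m$, the minimax sample size has order
$$\frac{\log p}{\delta^2}\,\max\big\{1,(L\delta^2)^{-(2m-1)}\big\}.$$
The required persistence is thus independent of the number of contexts, and graphs can be learned even where no method assigns data to regimes much better than guessing. Identifiability extends to continuous variables. With a longer persistence, still independent of $p$, it also extends to independently switching mechanisms, for which the global context may change at nearly every step.

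*Keywords:* causality, hidden regimes, change points, mixtures, minimax rates.

## 1 Introduction

A causal link can be present in one part of a record and missing in another, with no observed variable telling the parts apart. Hidden-context context-specific causal discovery (HCCD) asks for the graphs of the individual contexts from such data.

Rabel and Runge [1] argue that HCCD should be solved *locally* in the graph and *directly*, that is, without first assigning data points to regimes. Their test is consistent when regime lengths grow with the sample size. Directness matters most, however, in what they call the infinite duration limit, where the record gets longer and the regimes do not. They regard convergence in this limit as out of reach [1, §5.4, §D.5]. The impossibility result they invoke concerns uniform error control when effects can be arbitrarily small. We show that convergence is possible, and we find exactly how long regimes must last.

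**Challenges:** With bounded regime lengths, a fixed fraction of data blocks straddles a change point, and the resulting bias does not average out. Moreover, the law of even two variables depends on all their ancestors, so it can take exponentially many values. Only the true mechanisms have few versions, and their parent sets are unknown.

**Realization:** An inclusion–exclusion identity removes the bias exactly. It gives access to all polynomials of degree at most $L$ in the current regime's law. We then show that every substantially wrong description of a link is exposed by such a polynomial of degree $2m$, whatever the other mechanisms do.

**Contributions:** We

- prove that $2m$ is the exact persistence threshold, and determine the sample complexity up to constants, jointly in $L$, $\delta$ and $p$ (Thm. 1);
- separate direct discovery from regime recovery (Cor. 4.1);
- extend identifiability to general variables and to independently switching mechanisms, with a polynomial sample bound in the discrete case (Thm. 2).

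## 2 Related Literature

Most methods for **hidden regimes** alternate between assigning regimes and learning graphs [2, 3]. Identifiability results for **switching models** use Gaussian or exponential-family structure [4, 5], or a Markov schedule with linearly independent regime laws [6]. We use neither. Results on **mixtures of DAGs** [7, 8] recover a union or shared graph. They do not decide whether a link vanishes in some context or merely changes strength. The causal de Finetti theory [9] learns a shared graph from known groups of samples.

The closest results concern **grouped samples**. A mixture with $K$ components is identifiable from known groups of size $2K-1$, and is determined among all finite mixtures by groups of size $2K$ [10, 11]. Here the groups are hidden and $K$ can be $m^p$. From the theory of finite mixtures we borrow squared polynomials that vanish on the components [12] and lower bounds by moment matching [13, 14]. Our lower bound also uses the parameter independence of Dirichlet laws [15].

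In **change-point analysis**, extrapolation over lags gives unbiased variance estimates without locating changes [16, 17]. Lemma 5.1 is a pointwise version of this idea for every degree.

## 3 Underlying Model

### 3.1 Non-Stationary Models

**Definition 3.1 (Model).** Let $G$ be a DAG on $V=\{1,\dots,p\}$. Each node $j$ has $m$ *versions*, with repetitions allowed. A version is a Markov kernel for $X_j$ given a subset of $\mathrm{Pa}_G(j)$. A *state* $s\in[m]^p$ selects one version per node, and so defines a law $P_s$ and a subgraph $G_s$. A *schedule* is a map $s:\mathbb Z\to[m]^p$. We observe independent $X^t\sim P_t:=P_{s(t)}$ for $t=1,\dots,N$, and write $G_t:=G_{s(t)}$.

The graph, versions and schedule are unknown. Versions that are never in force are replaced by copies of others.

**Definition 3.2 (Persistence).** A sequence is *$L$-persistent* if every $t$ lies in an interval of $L$ integers on which the sequence is constant. Maximal constant intervals are *segments*.

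**Remark 3.3.** A long *mean* segment length cannot replace this minimum. Let two fair signs have correlation $-1/2$ with probability $2\delta/(1+2\delta)$, and correlation $\delta$ otherwise, independently over time. Segments have mean length of order $1/\delta$ and the link is always present. Yet the data have the law of independent signs.

### 3.2 Assumptions and Goals

Until §6, variables take at most $q$ values, $G$ has in-degree at most $d$, and the schedule is any $L$-persistent sequence. For values $x,y,z$ of $X_i,X_j,X_S$, put
$$\mathrm{dep}_P(i,j\mid S)=\max_{x,y,z}\,|P(x,y,z)P(z)-P(x,z)P(y,z)|.$$
Conditioning sets always omit $i,j$ and have at most $d$ elements.

**Assumption 3.4.** For given $a,\delta\in(0,1)$, the following hold over $t=1,\dots,N$.

- **(A1) Faithfulness.** $\mathrm{dep}_{P_t}(i,j\mid S)\ge\delta$ if $i,j$ are adjacent in $G_t$. The same holds if $G_t$ has an unshielded path $i-w-j$ on which $w$ is a collider in $S$ or a non-collider outside $S$.
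- **(A2) Overlap.** Each configuration of at most $d+1$ variables has probability $0$ for all $t$, or probability at least $a$ for all $t$.
- **(A3) No rare patterns.** Each subgraph that some $G_t$ induces on three given nodes is induced at $aN$ or more times.

(A1) is restricted strong faithfulness [18], imposed per regime. No global state needs to recur. Constants $c,C>0$ depend only on $m,d,q,a$ and may change from line to line.

**Definition 3.5 (Correct Output).** An output gives each pair $\{i,j\}$ a label and a set $S_{ij}$. It is *correct* if:

1. the label is *absent*, *permanent* or *changing* according as $i,j$ are adjacent in none, all, or some but not all of the $G_t$;
2. for every unshielded path $i-w-j$ in any $G_t$, the node $w$ is a collider exactly when $w\notin S_{ij}$.

Skeleton and unshielded colliders determine a Markov equivalence class [19]. A correct output therefore gives the class of every context as a function of its active links. If all on/off combinations of changing links occur, as assumed in [1], it gives the full set of context-specific classes.

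## 4 Hidden Context Causal Discovery

### 4.1 Threshold and Sample Complexity

Let $N^*$ be the least $N_0$ such that, for every $N\ge N_0$, some procedure is correct with probability at least $3/4$ on all the above models. Put $N^*=\infty$ if there is no such $N_0$.

**Theorem 1 (Cost of Hidden Contexts).** *Fix $m,d,q\ge2$ and a sufficiently small $a>0$. There is $\delta_0>0$ such that, for all $p\ge3$ and $\delta\le\delta_0$,*
$$N^*=\infty\quad\text{if }L\le2m-1,\qquad N^*\asymp\frac{\log p}{\delta^2}\max\big\{1,(L\delta^2)^{-(2m-1)}\big\}\quad\text{if }L\ge2m.$$
*The upper bound holds for every $a>0$.*

The first factor is the cost of causal discovery from IID data. Hidden contexts therefore cost only a constant factor once $L\ge\delta^{-2}$. With two versions per mechanism, four samples per segment suffice and three do not.

### 4.2 Necessity

Appendix C proves the lower bounds. It constructs two three-node systems with different causal orders, only one of which has a changing link. Blocks of $2m-1$ samples have the same law in both. The construction also gives the following separation.

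**Corollary 4.1 (Direct versus Indirect Discovery).** *Let $2m\le L\le\delta^{-2}$. There is a model with a random schedule whose output can be learned with error probability tending to zero, and which has the following property. For every $N$, any guess of whether its changing link is present at a given time beats the best constant guess by at most $C\delta\sqrt L$ in probability of success.*

### 4.3 Descriptions and Certificates

**Definition 4.2 (Description).** A *description* $\mathcal D$ of a pair $\{i,j\}$ consists of a choice of child, say $j$, a conditioning set $S$, kernels $\kappa_1,\dots,\kappa_m$ for $X_j$ given $X_{S\cup\{i\}}$, and a set $I\subseteq[m]$ such that $\kappa_l$ ignores $X_i$ for $l\in I$. Its residuals are
$$r_l(P)=\Big(\sum_{u,y}\big[P(u,y)-\kappa_l(y\mid u)P(u)\big]^2\Big)^{1/2},$$
where $u$ ranges over values of $X_{S\cup\{i\}}$. For any conditioning set $S'$, let $\Omega(\mathcal D,S')$ be the set of laws $P$ on $U=\{i,j\}\cup S\cup S'$ such that, for some $l$,
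$$r_l(P)=0\quad\text{and}\quad\big(l\in I\ \text{ or }\ \mathrm{dep}_P(i,j\mid S')\ge\delta\big).$$

We write $P_t$ also for its marginal on $U$. The *true description* $\mathcal D^*$ takes as child the later node $j$ in a fixed topological order of $G$. It uses $S^*=\mathrm{Pa}_G(j)\setminus\{i\}$, the versions of $j$, and the set $I^*$ of versions without parent $i$. By (A1),
$$P_t\in\Omega(\mathcal D^*,S')\quad\text{for all }t,S'.\tag{1}$$
An absent link has $I^*=[m]$, and a permanent link has $I^*=\emptyset$.

Given any description, let $\kappa^t$ be the conditional law of $X_j$ given $X_{S\cup\{i\}}$ under $P_t$. Kernels are compared in the maximum norm over configurations $u$ of positive probability. Put $\theta=1/(8q^2)$ and $\rho_0=4^{-m}\theta\delta$.

**Definition 4.3 (Accuracy).** A description is *accurate* if:

- (i) fewer than $aN/2$ times have $\|\kappa^t-\kappa_l\|>\rho_0$ for all $l$;
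- (ii) fewer than $aN$ times have $i,j$ non-adjacent and $\|\kappa^t-\kappa_l\|>2\theta\delta$ for all $l\in I$.

**Lemma 4.4 (Accuracy Suffices).** *Let $\mathcal D$ be accurate. If $I=[m]$, the link is absent. If $I=\emptyset$, it is permanent. In every case, $S_{ij}=S$ satisfies Def. 3.5(2).*

For a polynomial $F$ in the entries of a probability vector on $U$, and a scale $h>0$, let $\|F\|_P$ be the sum of the absolute coefficients of $v\mapsto F(P+hv)$. This norm is submultiplicative. It measures the size of $F$ within distance $h$ of $P$.

**Lemma 4.5 (Certificates).** *Let $\delta\le h\le1$, $c_*\in(0,1]$ and $\alpha=a/(2m^2)$. There is $\gamma=c(\delta/h)^{2m}\le1$, with $c$ depending also on $c_*$, such that the following holds. For every inaccurate description there are $S'$ and a polynomial $F$ of degree at most $2m$, nonnegative on $\Omega(\mathcal D,S')$, with*
$$F(P_t)\le c_*\alpha\gamma\ \text{ for all }t,\qquad F(P_t)\le-\gamma(1+\|F\|_{P_t})\ \text{ for at least }\alpha N\text{ times}.\tag{2}$$

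Both lemmas are proved in Appendix A.

## 5 Direct Tests

### 5.1 Replication

Estimating a polynomial of degree $k$ in $P_t$ without bias normally takes $k$ samples from $P_t$. Persistence provides them, but at unknown positions. A signed sum over the possible positions resolves this.

**Lemma 5.1 (Replication).** *Let $f$ be a symmetric function of $k$ arguments. For $v=(v_{1-k},\dots,v_{k-1})$, define*
$$\Psi_f(v)=\sum_{n=0}^{k-1}f(v_{-n},\dots,v_{k-1-n})-\sum_{n=1}^{k-1}f(v_{-n},\dots,v_{-1},v_1,\dots,v_{k-n}).$$
*If $v$ is constant on some $k$ consecutive indices that include $0$, then $\Psi_f(v)=f(v_0,\dots,v_0)$.*

*Proof.* Let these indices be $-n_0,\dots,k-1-n_0$. If $n\le n_0$, then $v_{-n}=v_0$, so the $n$-th subtracted term cancels the added term $n-1$. If $n>n_0$, then $v_{k-n}=v_0$, so it cancels the added term $n$. Only the added term $n_0$ remains. ∎

Every polynomial $F$ of degree at most $k$ has a unique *polar form*: a symmetric function $f$, affine in each of its $k$ arguments, with $f(v,\dots,v)=F(v)$. We write $\Psi_F$ for $\Psi_f$. Let $e_t$ be the indicator vector of $X_U^t$, which has mean $P_t$. By independence, $L\ge k$ gives
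$$E\,\Psi_F(e_{t-k+1},\dots,e_{t+k-1})=F(P_t).\tag{3}$$
This holds even next to a change point.

### 5.2 The Test

From now on $k=2m$, $h=L^{-1/2}$ and $|U|\le 2d+2$. For long segments we replace single observations in (3) by block means. We also normalize locally, so that large changes in one period do not mask weak links in another. The details are in Appendix B.

**Proposition 5.2 (Direct Test).** *There is $c_*\in(0,1]$ with the following property. Let $L\ge k$, $0<\varepsilon\le1$ and $N\ge CL\varepsilon^{-2}$. There is a statistic $\hat T_U(F)$ such that, with probability at least $1-Ce^{-c\varepsilon^2N/L}$, both statements below hold for all $F$ of degree at most $k$ simultaneously.*

- *(a) If $F(P_t)\ge0$ for all $t$, then $\hat T_U(F)\ge-\varepsilon$.*
- *(b) If (2) holds for some $\alpha,\gamma\in(0,1]$ with $\varepsilon\le c_*\alpha\gamma$, then $\hat T_U(F)<-\varepsilon$.*

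### 5.3 The Full Algorithm

1. Replace $L$ by $\min\{L,\lfloor\delta^{-2}\rfloor\}$. Set $\varepsilon=c_*\alpha\gamma$, with $\alpha,\gamma$ from Lemma 4.5.
2. Discard a description $\mathcal D$ if, for some $S'$, some $F$ of degree at most $2m$ is nonnegative on $\Omega(\mathcal D,S')$ and has $\hat T_U(F)<-\varepsilon$.
3. Label a pair absent if a remaining description has $I=[m]$, permanent if one has $I=\emptyset$, and changing otherwise. Take $S_{ij}$ from any remaining description.

*Proof of the upper bound in Thm. 1.* After step 1 we have $L\ge2m$, $\delta\le h$ and $\varepsilon=c(L\delta^2)^m$. Suppose the event of Prop. 5.2 holds for all $U$. True descriptions remain, by (1) and part (a). Inaccurate ones are discarded, by Lemma 4.5 and part (b). Lemma 4.4 then shows that the output is correct. For $N\ge CL\varepsilon^{-2}$, the error probability is therefore at most
$$Cp^{2d+2}\exp\big(-c(L\delta^2)^{2m}N/L\big).$$
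This gives the stated bound on $N^*$. ∎

## 6 General Variables and Independent Switches

Now let the variables take values in standard Borel spaces. Let the schedule be a stationary random process, with data generated as in Def. 3.1 given the schedule.

If mechanisms switch independently, their change points interleave and the global state is no longer persistent. We treat this case separately.

**Definition 6.1 (Modular Schedule).** A schedule is *$J$-modular* if it is generated by independent, stationary, finite-valued processes, called *indicators*, as follows. Each indicator belongs to one node. A node's version is a function of the current values of its indicators. Each node and its children together have at most $J$ indicators.

This includes independent on/off indicators on individual links, as in [1]. For graphs of bounded degree, $m$ and $J$ are then bounded.

**Theorem 2 (Local Persistence).** *Within each of the classes (a) and (b), the law of the data determines the set $\{P_s\}$ of regime laws. Under faithfulness it therefore determines the set of context-specific Markov equivalence classes.*

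- *(a) The schedule is $L$-persistent with $L\ge2m$, and every state has positive probability.*
- *(b) The schedule is $J$-modular, each indicator is $L$-persistent with $L\ge2m+2J-1$, and all versions have strictly positive densities with respect to fixed $\sigma$-finite measures.*

*In (b), suppose further that variables take $q$ values, $G$ has degree at most $d$, all kernel entries are at least $a$, and Ass. 3.4 holds with probabilities in place of frequencies. If each indicator is $\tau$-dependent, $\tau\ge1$, then*
$$N\ge C_J\,\tau\,p^2\delta^{-4m}\log p$$
*samples suffice for a correct output with probability $3/4$.*

The proof is in Appendix D. For (b), it extrapolates the law of $2m$ nearby observations to time gaps of zero. The joint density is a polynomial in the gaps whose degree grows with $p$. Its single-node ratios have bounded degree, and they determine it.

## 7 Conclusion

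The persistence needed for HCCD is set by the number of versions of a single mechanism. Above that threshold, short regimes raise the sample size by an explicit factor that cannot be improved.

**Limitations:** We assume a common causal order, no hidden confounders within regimes, and no lagged effects. The sharp rate concerns discrete variables and a persistent global state. The output of Def. 3.5 does not say which combinations of changing links occur. The lower bound uses a configuration of probability zero, and we do not know whether $2m-1$ suffices for strictly positive kernels. We do not claim that the bounds for modular schedules are optimal. The constants are large, and we have not developed a practical implementation.

**Strengths:** Theorem 1 needs no stationarity, Markov property or independence of the schedule, and no parametric form for the mechanisms. Links may change strength as well as vanish. The procedure never estimates a change point or enumerates contexts.

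## A Details on Certificates

### A.1 Proof of Lemma 4.4

For any description,
$$a\|\kappa^t-\kappa_l\|\le r_l(P_t)\le q\|\kappa^t-\kappa_l\|,\qquad \mathrm{dep}_P(i,j\mid S)\le2q\,r_l(P)\ \text{ for }l\in I.\tag{4}$$
The first pair of bounds follows from (A2). For the last, write $P(x,y,z)=\kappa_l(y\mid z)P(x,z)+e(x,y,z)$, where $|e|\le r_l(P)$. The expression inside $\mathrm{dep}$ then equals $e(x,y,z)P(z)-P(x,z)\sum_{x'}e(x',y,z)$.

By (4) and the choice of $\theta$,
$$l\in I,\ \ \|\kappa^t-\kappa_l\|\le2\theta\delta\quad\Longrightarrow\quad\mathrm{dep}_{P_t}(i,j\mid S)<\delta.\tag{5}$$

Suppose $I=[m]$ and the link is sometimes present. By (A3) and (i), it is present at a time covered by (5), which contradicts (A1).

Suppose $I=\emptyset$. By (ii), the link is missing at fewer than $aN$ times. By (A3), it is never missing.

Finally, an unshielded path $i-w-j$ that occurs does so at $aN$ or more times. By (ii), one of these is covered by (5). By (A1), $w$ is then a collider exactly when $w\notin S$. ∎

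### A.2 Selectors

We need a polynomial that singles out one kernel of a description together with its close neighbors. Put $\Lambda=(h/\delta)^{2m}\ge1$.

Fix a description and an index $l_0$, and let $\Delta_l=\|\kappa_l-\kappa_{l_0}\|$. Consider the $m$ disjoint intervals $(\rho,4\rho]$ with $\rho=4^{-n}\theta\delta$, $1\le n\le m$. One of them contains no $\Delta_l$. Fix that $\rho$, and call $K=\{l:\Delta_l\le\rho\}$ the *cluster*. For $l\notin K$, choose $(u_l,y_l)$ attaining $\Delta_l$. The *selector* at $l_0$ is the pair
$$\varphi(P)=\prod_{l\notin K}\frac{P(u_l,y_l)-\kappa_l(y_l\mid u_l)P(u_l)}{\kappa_{l_0}(y_l\mid u_l)-\kappa_l(y_l\mid u_l)},\qquad R(P)=\prod_{l\notin K}\frac{r_l(P)^2}{\Delta_l^2}\prod_{l\in K}\frac{r_l(P)^2}{(a\rho)^2}.$$
Their degrees are at most $m-1$ and $2m$. Call a time $t$ *near* if $\|\kappa^t-\kappa_{l_0}\|\le2\rho$. For probability vectors $P$, the following hold.

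- **(S1)** If $r_l(P)\ge a\rho$ for all $l\in K$, then $\varphi(P)^2\le R(P)$. This applies to $P_t$ whenever $t$ is not near.
- **(S2)** If $r_l(P)=0$ for some $l$, then $R(P)=0$ and $0\le\varphi(P)\le2^m$. If this $l$ is outside $K$, then $\varphi(P)=0$.
- **(S3)** If $t$ is near, then $\varphi(P_t)\ge(a/2)^m$ and $\|\varphi\|_{P_t}^2+\|R\|_{P_t}\le C\Lambda$.

(S1) follows by comparing factors and using (4).

For (S2) and (S3), suppose $P$ has a conditional kernel within $2\rho$ of $\kappa_{l_0}$. Since $\Delta_l>4\rho$ outside $K$, the $l$-th factor of $\varphi(P)$ lies between $P(u_l)/2$ and $3P(u_l)/2$. This gives the bounds on $\varphi$.

For the norms, each linear form occurring in $r_l^2$ has norm at most $r_l(P)+Ch$. At near times, $r_l(P_t)\le C\max\{\Delta_l,\rho\}$, and $\rho\ge\rho_0=c\delta$. Submultiplicativity finishes (S3).

### A.3 Proof of Lemma 4.5

**Case 1: (i) fails.** Take $S'=S$ and $F=-\delta^{-2m}\prod_l r_l^2$. This polynomial vanishes on $\Omega(\mathcal D,S')$ and is nowhere positive. At $aN/2$ or more times, all $r_l(P_t)\ge a\rho_0$. At these times $|F(P_t)|\ge c$ and
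$$\|F\|_{P_t}\le C\delta^{-2m}\prod_l(r_l(P_t)+h)^2\le C\Lambda|F(P_t)|.$$
So (2) holds for every $\gamma\le c/\Lambda$.

**Case 2: (i) holds and (ii) fails.** There are at least $aN/2$ times at which the link is missing, $\kappa^t$ is within $\rho_0$ of some listed kernel, and $\kappa^t$ is farther than $2\theta\delta$ from all kernels indexed by $I$. At least $\alpha N$ of these times share the nearby index $l_0$ and the version $l_0^*\in I^*$ in force in the true description. Call them *good*.

Let $(\varphi,R)$ be the selector of $\mathcal D$ at $l_0$, with cluster $K$. Let $(\varphi^*,R^*)$ be the selector of $\mathcal D^*$ at $l_0^*$, with cluster $K^*$. Good times are near for both.

We have $K\cap I=\emptyset$, because $\kappa_{l_0}$ is farther than $\theta\delta$ from all kernels indexed by $I$. We also have $K^*\subseteq I^*$. Indeed, a version outside $I^*$ is in force at some time, and the link is then present. By (A1) and (5), that version is farther than $2\theta\delta$ from version $l_0^*$.

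Take $S'=S^*$. Put $\beta=\frac12(a/2)^{2m}$, $\eta=c_*\alpha\beta/4$ and $A=4^m/\eta$, so that $2^m|x|\le\eta+Ax^2$ for all real $x$. Define
$$F_0=\eta+A(R^*-R)-\varphi^*\varphi.$$

*Nonnegativity on $\Omega(\mathcal D,S^*)$.* Here $R=0$ and $0\le\varphi\le2^m$ by (S2). If $\varphi(P)=0$, then $F_0(P)\ge0$. Otherwise the index witnessing $P\in\Omega(\mathcal D,S^*)$ lies in $K$, hence outside $I$. Thus $\mathrm{dep}_P(i,j\mid S^*)\ge\delta$. By (4), the true residuals indexed by $K^*$ are at least $\delta/(2q)$. Now (S1) gives $(\varphi^*)^2\le R^*$, so $\varphi^*\varphi\le\eta+AR^*$.

*Upper bound at all times.* By (S2), $R^*(P_t)=0$ and $0\le\varphi^*(P_t)\le2^m$. If $t$ is near for $\mathcal D$, then $\varphi(P_t)\ge0$ and $F_0(P_t)\le\eta$. Otherwise (S1) gives $-\varphi^*\varphi\le\eta+AR$ at $P_t$, so $F_0(P_t)\le2\eta$.

*Good times.* By (S3), $F_0(P_t)\le\eta-2\beta\le-\beta$ and $\|F_0\|_{P_t}\le C_1\Lambda$ for some constant $C_1$.

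Therefore $F=F_0/(C_1\Lambda)$ satisfies (2) with $\gamma=\beta/(2C_1\Lambda)$. Enlarging $C_1$ makes this $\gamma$ work in Case 1 too. ∎

## B Details on the Direct Test

We prove Prop. 5.2. We cut the record into $n\asymp N/L$ disjoint intervals, called *cells*. From each cell we compute a statistic $Z(F)$ with three properties.

- **(Z1)** $E\sup_F Z(F)^2\le C$.
- **(Z2)** $EZ(F)$ is a number in $[0,1]$ times an average of values $F(P_t)$.
- **(Z3)** Under the hypothesis of part (b), $EZ(F)\le-c\gamma$ for at least a fraction $\alpha/4$ of the cells.

Call $t$ *good* if the second inequality in (2) holds at $t$. Under the hypothesis of (b) we have $\varepsilon\le\alpha$, and hence $N\ge4L/\alpha$.

### B.1 Long Segments

Suppose $L\ge4(2k+1)$, and put $b=\lfloor L/(4(2k+1))\rfloor\asymp h^{-2}$. A cell consists of $2k+1$ blocks of length $b$. Its length is at most $L/4$, so it contains at most one change point.

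For $t$ in the middle block, put $v_0^t=e_t$. For $1\le i<k$, let $v_{\pm i}^t$ be the mean of $e_{t\pm s}$ over $(i-1)b<s\le ib$. Define
$$M(F)=\frac1b\sum_{t\in\text{middle block}}\Psi_F(v^t).$$
This is linear in $F$ and does not use the first or last block.

Let the segment through $t$ extend $\ell_-$ steps to the left and $\ell_+$ to the right. Then $\ell_-+\ell_+\ge kb-1$, so $\lfloor\ell_-/b\rfloor+\lfloor\ell_+/b\rfloor\ge k-1$. The entries of $v^t$ are independent. Applying Lemma 5.1 to their means gives
$$EM(F)=\frac1b\sum_{t\in\text{middle block}}F(P_t).\tag{6}$$

**Lemma B.1 (Second Moment).** *Let $Q$ be fixed and $D\ge1$. If $|P_s-Q|\le Dh$ at all times used by $M$, then $E\sup_{F\ne0}(M(F)/\|F\|_Q)^2\le CD^{2k}$.*

*Proof.* By linearity it suffices to treat the finitely many monomials $F(P)=\prod_{i=1}^{j}(P-Q)_{x_i}/h$ with $j\le k$. The polar form of such a monomial averages products that use $j$ distinct arguments. Hence
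$$M(F)=h^{-j}\sum_{s_1,\dots,s_j\text{ distinct}}c(s_1,\dots,s_j)\prod_{i=1}^j(e_{s_i}-Q)_{x_i},\qquad |c(s_1,\dots,s_j)|\le Cb^{-j}.$$
To see the coefficient bound, note that a product avoiding $v_0^t$ gives each tuple weight at most $b^{-j}$, for each $t$. A product using $v_0^t$ gives it weight at most $b^{1-j}$, but for only one of the $b$ values of $t$.

Now write $e_s-Q=(e_s-P_s)+(P_s-Q)$ and expand. The part with $i$ centered factors is a sum over at most $Cb^i$ tuples, with coefficients at most $Cb^{-i}(Dh)^{j-i}$. Products over different sets of times are orthogonal. So this part has second moment at most $Cb^{-i}(Dh)^{2(j-i)}\le CD^{2k}h^{2j}$. ∎

Let $Q,Q'$ be the means of $e_s$ over the first and last blocks. Put
$$W_F=\frac{\mathbf 1\{|Q-Q'|\le4b^{-1/2}\}}{1+\|F\|_Q},\qquad Z(F)=W_F\,M(F).$$

*(Z1).* The cell has at most one change point, so each $P_s$ used by $M$ equals $EQ$ or $EQ'$. Where $W_F\ne0$, Lemma B.1 therefore applies conditionally on $Q,Q'$, with
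$$D=C+\big(|Q-EQ|+|Q'-EQ'|\big)/h.$$
Hoeffding's inequality gives $ED^{2k}\le C$.

*(Z2).* This follows from (6), since $W_F\in[0,1]$ is independent of $M$.

*(Z3).* Consider a cell inside a segment with law $P$. By Chebyshev's inequality, both $Q$ and $Q'$ are within $2b^{-1/2}$ of $P$ with probability at least $1/2$. On this event $\|F\|_Q\le C\|F\|_P$. Thus $EW_F\ge c/(1+\|F\|_P)$, and $EZ(F)\le-c\gamma$ if the segment consists of good times.

Good times form a union of segments. Whole cells cover at least half of each complete segment. Each of the two truncated segments loses at most $L/2$ times. So cells inside good segments cover at least $\alpha N/2-L\ge\alpha N/4$ times.

### B.2 Short Segments

If $k\le L<4(2k+1)$, then $h\asymp1$, and $\|F\|_P\asymp\|F\|_0$ on the simplex. Use cells of $2k-1$ times. For a cell with center $t$, put
$$Z(F)=\Psi_F(e_{t-k+1},\dots,e_{t+k-1})/(1+\|F\|_0).$$
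This is bounded, which gives (Z1), and (3) gives (Z2). At least $\alpha N-2k\ge\alpha N/2$ good times are possible centers. So (Z3) holds for at least one of the $2k-1$ shifts of the cell partition. We carry out §B.3 for every shift and take the minimum of the resulting statistics.

### B.3 Uniformity in $F$

Clip each $Z(F)$ to $[-K,K]$, where $K=C/\varepsilon$. Let $\hat T_U(F)$ be the mean of the clipped values over cells. By (Z1), clipping changes each expectation by at most $\varepsilon/3$.

View $Z(F)$ as a function of the indicator in $W_F$, the vector $Q$ and the linear functional $M$. The norm $\|F\|_Q$ is a maximum of boundedly many linear functions of $F$. Hence the subgraph condition $z<Z(F)$ is a fixed Boolean combination of boundedly many inequalities affine in $F$. The class indexed by $F$ therefore has bounded VC-subgraph dimension. The same holds in §B.2. Clipping does not increase covering numbers.

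We use two standard facts about sums of $n$ independent terms, not necessarily identically distributed. Let $Y$ be the supremum, over the class, of the absolute centered sum.

1. For a class with VC-type covering numbers and envelope $H$, $EY\le C(\sum_iEH_i^2)^{1/2}$ [20, Thms. 2.6.7 and 2.14.1]. The proof by symmetrization and chaining uses only independence.
2. If the centered terms are bounded by $2K$ and each sum has variance at most $v$, then $\Pr(Y\ge EY+x)\le\exp(-x^2/(2v+8K\,EY+6Kx))$ [21, Thm. 1.1].

By continuity in $F$, a countable subclass suffices. By (Z1), $v\le Cn$ and $EY\le C\sqrt n\le n\varepsilon/3$. Take $x=n\varepsilon/3$. With probability at least $1-e^{-cn\varepsilon^2}$, every $\hat T_U(F)$ is then within $\varepsilon$ of $T(F)$, the mean of $EZ(F)$ over cells.

In case (a), (Z2) gives $T(F)\ge0$. In case (b), (Z2) and (Z3) give $T(F)\le c_*\alpha\gamma-c_1\alpha\gamma$, where $c_1\in(0,1]$ does not depend on $c_*$. Choosing $c_*=c_1/4$ gives $\hat T_U(F)\le-2c_*\alpha\gamma<-\varepsilon$. ∎

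## C Details on Necessity

### C.1 Two Systems

Let $Z$ be a fair bit, and let $(X,Y)$ take the values $(1,0),(0,1),(0,0)$. Given $Z=0$, their probabilities form a fixed vector $\pi^0$. Given $Z=1$, they form a vector $\pi$ that depends on the state. Call the joint law $P_\pi$.

Let $\omega\in(0,1/2)$ and $\bar\pi=(\omega,\omega,1-2\omega)$. Under the Dirichlet law with parameter $\lambda\bar\pi$, the variables $\xi=\pi_1$ and $\zeta=\pi_2/(1-\pi_1)$ are independent and Beta distributed. Replace each Beta law by its $m$-point Gauss quadrature, which has positive weights and the same moments up to order $2m-1$. Let $\nu_A$ be the resulting law of
$$\pi=\big(\xi,(1-\xi)\zeta,(1-\xi)(1-\zeta)\big).$$
A polynomial of degree at most $2m-1$ in $\pi$ has at most that degree in each of $\xi,\zeta$. So $\nu_A$ has the Dirichlet moments up to order $2m-1$. By symmetry, so does its image $\nu_B$ under the exchange $\pi_1\leftrightarrow\pi_2$.

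System A draws $\pi$ from $\nu_A$ and has causal order $Z,X,Y$. Its $m$ versions for $X$ are indexed by $\xi$, and its $m$ versions for $Y$ by $\zeta$. System B draws $\pi$ from $\nu_B$ and has order $Z,Y,X$. It likewise has $m$ versions per node.

**Choice of $\omega$.** As $\lambda\to\infty$, the standardized Beta moments converge to Gaussian moments. So the standardized quadrature nodes and weights converge to the Gauss–Hermite nodes $H_1,\dots,H_m$ and their positive weights. Index the nodes so that $H_1\ne0$. Put $\sigma^2=\omega(1-\omega)$ and $\varrho=\omega/(1-\omega)$. The limiting values of $\sqrt\lambda(\pi_1-\omega)/\sigma$ are
$$H_i\ \text{ under }\nu_A,\qquad -\varrho H_i+\sqrt{1-\varrho^2}\,H_l\ \text{ under }\nu_B.$$
Fix $\omega$ so that none of the latter equals $H_1$. This excludes only finitely many values, since a line meets a circle at most twice.

**Choice of $\pi^0$.** Let $\pi_1^0$ be the quadrature node $\xi_1$ corresponding to $H_1$, and let $\pi_2^0=\omega+y/\sqrt\lambda$. The scores for $(Z,X)$, $(Z,Y)$, $(Z,Y\mid X)$ and $(Z,X\mid Y)$ are one quarter of the absolute values of
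$$\pi_1-\pi_1^0,\qquad\pi_2-\pi_2^0,\qquad\pi_2\pi_3^0-\pi_3\pi_2^0,\qquad\pi_1\pi_3^0-\pi_3\pi_1^0.$$
After multiplication by $\sqrt\lambda$, each converges at every atom of $\nu_A$ and $\nu_B$. The last three limits are affine in $y$ with nonzero slope. Fix $y$ so that none of them vanishes. The first limit vanishes only in system A at $\xi=\xi_1$, where the score is exactly zero. Both scores for $(X,Y)$ are bounded below by a constant, since $X=Y=1$ is impossible.

Thus system B always has a complete graph. In system A, the link $Z\to X$ is missing exactly when $\xi=\xi_1$, leaving the collider $Z\to Y\leftarrow X$.

Take $\lambda=c\delta^{-2}$ with $c$ small. For $\delta\le\delta_0$, all nonzero scores are at least $4^d\delta$, and all atoms lie within $C\delta$ of $\bar\pi$. Conditioning on up to $d$ further independent bits reduces a score by a factor of at most $4^d$. So (A1) holds for disjoint unions of these systems, and (A2) holds for small $a$.

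### C.2 Proof of the Lower Bounds

Cut time into blocks of length $L$, and draw $\pi$ independently for each block. Use $g=\lfloor p/3\rfloor$ independent systems, and let the remaining variables be isolated fair bits. Under the null, all systems have type B. Under the alternative, one uniformly chosen system has type A.

The null always satisfies (A3). For small $a$, the alternative satisfies (A3) with probability at least $0.99$ once the number $n$ of blocks exceeds a constant $n_0$, by Chebyshev's inequality. Only the alternative has a changing link. A procedure that is correct with probability $3/4$ therefore forces the two data laws to have total variation distance at least $0.49$.

**Case $L\le2m-1$.** The law $P_\pi^{\otimes L}$ of a block is a polynomial of degree $L$ in $\pi$. The two data laws therefore coincide for every $N$, and $N^*=\infty$.

**Case $2m\le L\le\delta^{-2}$.** Write $P_\pi=(1+\psi_\pi)P_{\bar\pi}$. Then $|\psi_\pi|\le C\delta$, and $\psi_\pi$ has mean zero under $P_{\bar\pi}$. It is linear in $\pi-\bar\pi$, so $\int\psi_\pi\,d\nu_B=0$.

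Let $f_A,f_B$ be the densities of one block relative to $P_{\bar\pi}^{\otimes L}$. Jensen's inequality gives $f_B\ge e^{-CL\delta^2}\ge c$. Expand the products $\prod_t(1+\psi_\pi(x_t))$ into orthogonal terms. The terms of order below $2m$ cancel, so
$$\|f_A-f_B\|_2^2=\sum_{j\ge2m}\binom Lj\Big\|\int\psi_\pi^{\otimes j}\,d(\nu_A-\nu_B)\Big\|_2^2\le4\sum_{j\ge2m}\frac{(CL\delta^2)^j}{j!}.$$
The $\chi^2$-divergence for one block is thus $\chi_1^2\le C(L\delta^2)^{2m}$. By independence of the systems, the divergence of the full alternative from the null is
$$\chi^2=\big((1+\chi_1^2)^n-1\big)/g.\tag{7}$$
Since $\log(1+g/4)\ge c\log p$, this is at most $1/4$ for $n=\lfloor c(L\delta^2)^{-2m}\log p\rfloor$. The total variation distance is then at most $1/4$. If $L\delta^2$ is below a small constant, this $n$ exceeds $n_0$. In that range we obtain $N^*\ge cL(L\delta^2)^{-2m}\log p$.

**Remaining range.** When $L\delta^2$ exceeds that constant, it suffices to show $N^*\ge c\delta^{-2}\log p$. Use constant schedules. Compare independent fair bits with the model in which one of $\lfloor p/2\rfloor$ disjoint pairs, chosen uniformly, has a link of correlation $C\delta$. Formula (7) applies with $n=N$, $g=\lfloor p/2\rfloor$ and $\chi_1^2\le C\delta^2$. This completes the proof of Thm. 1. ∎

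*Proof of Cor. 4.1.* Take system A with the block schedule. It satisfies (A3) with probability tending to one, so the algorithm of §5.3 is consistent. Only the block containing $t$ carries information about the state at $t$. In every state, the law of that block has $\chi^2$-divergence at most $e^{CL\delta^2}-1$ from $P_{\bar\pi}^{\otimes L}$. It is therefore within total variation distance $C\delta\sqrt L$ of a law that does not depend on the state. ∎

## D Details on General Models

Let $k=2m$, let $\nu$ be the law of the state, and put $\Pi_0=\int P_s^{\otimes k}\,d\nu(s)$. Primes refer to a second model of the same class, possibly on a different DAG.

**Lemma D.1 (Regime Laws).** *Suppose every state has positive probability in both models. If $\Pi_0=\Pi_0'$, then $\{P_s\}=\{P'_s\}$.*

*Proof.* Order the nodes topologically for the first model. Fix $j$, with versions $\kappa_1,\dots,\kappa_m$. For bounded measurable functions $f_l$ of $x_1,\dots,x_j$, put
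$$\ell_l(P)=\int(f_l-\kappa_lf_l)\,dP,$$
where $\kappa_l$ integrates out $x_j$. The product $\prod_l\ell_l(P)^2$ is the integral of a bounded function against $P^{\otimes k}$, and it vanishes at every $P_s$. It is nonnegative and $\Pi_0=\Pi_0'$, so it also vanishes at every $P'_s$.

Fix $P'=P'_s$. If every $l$ admitted an $f_l$ with $\ell_l(P')\ne0$, the product would be positive. Hence some $\kappa_l$ is the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$ under $P'$. This holds for all $j$, so $P'$ is a regime law of the first model. Exchanging the models finishes the proof. ∎

*Proof of Thm. 2(a).* Let $f$ be bounded and symmetric. Apply Lemma 5.1 to $(\mu_1,\dots,\mu_k)\mapsto\int f\,d(\mu_1\otimes\dots\otimes\mu_k)$, conditionally on the schedule. This gives
$$E\,\Psi_f(X^{t-k+1},\dots,X^{t+k-1})=\int f\,d\Pi_0.$$
These integrals determine the exchangeable law $\Pi_0$. Now apply Lemma D.1. ∎

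*Proof of Thm. 2(b).* Take $k$ time points whose successive gaps $g=(g_1,\dots,g_{k-1})$ lie in
$$\Gamma=\Big\{g\in\mathbb Z^{k-1}:g_n\ge1,\ \textstyle\sum_n g_n\le k-1+2J\Big\}.$$
They span at most $L$ steps, so each indicator $\sigma$ switches at most once between them.

By stationarity, a switch from $u$ to $u'\ne u$ in the $n$-th gap has probability $g_n\Pr(\sigma_0=u,\sigma_1=u')$. The constant value $u$ has probability
$$\Pr(\sigma_0=u)-\Big(\sum_n g_n\Big)\Pr(\sigma_0=u,\sigma_1\ne u).$$
These expressions are affine in $g$. At $g=0$ they give the law of $k$ identical copies of $\sigma_0$.

By independence of the indicators, the $k$ observations have joint density $\Pi_g=\prod_jK_{j,g}$. Here $K_{j,g}$ is the expected product of the $k$ kernel densities of node $j$. It is a polynomial in $g$ whose degree is at most the number of indicators of $j$. Evaluating these polynomials at $g=0$ gives the density of $\Pi_0$, and every factor is positive there.

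Fix a node $v$. Let $A_g$ be the product of $K_{j,g}$ over $v$ and its children, which has degree at most $J$. If $x,\tilde x$ differ only in the $k$ values of $v$, then
$$\Pi_g(x)/\Pi_g(\tilde x)=A_g(x)/A_g(\tilde x).$$
If the two models have the same data law, then for almost all such $x,\tilde x$ the polynomial
$$A_g(x)A'_g(\tilde x)-A_g(\tilde x)A'_g(x)\tag{8}$$
vanishes on $\Gamma$. Its degree is at most $2J$. The set $\Gamma$ is a translate of the standard simplex grid of order $2J$, on which such polynomials are determined. So (8) also vanishes at $g=0$.

Thus $\Pi_0/\Pi'_0$ almost everywhere does not depend on the values of $v$. Since $v$ was arbitrary, the ratio is constant, and normalization makes it $1$. By independence, all combinations of versions have positive probability. Lemma D.1 applies. ∎

*Proof of the sample bound.* Constants may now depend on $J$. Suppose two models have laws within $\varepsilon$ of each other on $k+2J$ consecutive observations of every set of at most $2d^2+1$ nodes.

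The ratios $\Pi_g(x)/\Pi_g(\tilde x)$ and $\Pi'_g(x)/\Pi'_g(\tilde x)$ can be computed from the marginals on $v$ and its two Markov blankets. These marginals involve at most $2d^2+1$ nodes and have entries at least $c$. So (8) is $O(\varepsilon)$ on $\Gamma$, and by interpolation it is $O(\varepsilon)$ at $0$.

Since $A_0,A_0'\ge c$, changing one node changes $\log(\Pi_0/\Pi_0')$ by $O(\varepsilon)$. Changing the nodes one at a time and using normalization gives
$$\mathrm{TV}(\Pi_0,\Pi'_0)\le Cp\varepsilon.\tag{9}$$

Appendix A applies unchanged with $\nu$-probabilities in place of frequencies. Suppose a true description of the second model is inaccurate for the first. Apply Lemma 4.5 with $h=c_*=1$. Together with (1), it gives a nonzero $F$ with
$$\int F(P'_s)\,d\nu'\ge0,\qquad\int F(P_s)\,d\nu\le-c\,\delta^{2m}\|F\|_0.$$
These integrals are the expectations of the polar form of $F$ under $\Pi_0'$ and $\Pi_0$. That form is bounded by $\|F\|_0$ on indicator vectors. Hence $\mathrm{TV}(\Pi_0,\Pi_0')\ge c\delta^{2m}$.

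Choose $\varepsilon=c'\delta^{2m}/p$ with $c'$ small, so that this contradicts (9). Then the true descriptions of each model are accurate for the other. By Lemma 4.4, the two models have the same labels, and the sets $S^*$ of either are correct for both.

Windows separated by more than $\tau$ steps are independent and identically distributed. By Hoeffding's inequality and a union bound, $C\tau\varepsilon^{-2}\log p$ observations estimate all the required marginals within $\varepsilon/2$ with probability $3/4$. Choose any model of the class whose marginals are that close to the estimates, and return its labels and sets $S^*$. On this event the true model is one candidate, and every candidate gives a correct output. ∎
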